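# PENALIZED LIKELIHOOD REGRESSION: THE CONVERGENCE RATE FROM A SINGLE VARIANCE BOUND

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short proof of the theorem of Gu and Qiu (1994) on penalized likelihood regression in exponential families. Under their conditions on eigenvalue growth, the variance function and fourth moments of the eigenfunctions, the mean square and symmetrized Kullback-Leibler errors are $O_p(n^{-1}\lambda^{-1/r}+\lambda)$ when $\lambda\to0$ and $n\lambda^{2/r}\to\infty$. The proof constructs no approximation to the estimate. It adjoins the standardized residual to the eigenfunctions, after which one variance bound controls both the noise and the random design.

*Key words and phrases:* Effective dimension, exponential family, Gram matrix, rate of convergence, smoothing spline.

## 1. Introduction

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)$. The covariate $x$ has density $f>0$ on a domain $\mathcal X$, and given $x$ the response has density $\exp\{(y\eta_0(x)-b(\eta_0(x)))/a+c(y,a)\}$, with a fixed dispersion $a\in(0,\infty)$. Writing $P_n$ for the average over the sample, we study the minimizer $\hat\eta$ of

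$$P_n\{b(\eta)-y\eta\}+(\lambda/2)J(\eta) \tag{1}$$

over a Hilbert space $\mathcal H$ of functions on $\mathcal X$. Point evaluations are continuous on $\mathcal H$, the penalty $J$ is a square seminorm with a finite dimensional null space, and $\eta_0\in\mathcal H$. As in Gu and Qiu (1994), statements about $\hat\eta$ presuppose its existence.

Convergence rates for (1) follow from the general theory of Cox and O'Sullivan (1990). Gu and Qiu (1994), building on Silverman (1982) and Gu and Qiu (1993), found a much shorter route in two stages. They analyze the minimizer $\eta_1$ of a quadratic surrogate for (1), and then bound $\hat\eta-\eta_1$. Both stages remain in the later treatments of Gu and Kim (2002) and Gu (2013, Theorem 9.17). Under other hypotheses, related rates have been derived from empirical process theory or concentration inequalities; see Mammen and van de Geer (1997), Shang and Cheng (2013), Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) and Kalogridis (2026). More direct arguments are known for least squares. Eggermont and LaRiccia (2006) compare a smoothing spline on $[0,1]$ with the true function itself, using one estimate for the noise and another for the design. Mourtada and Rosasco (2022) treat ridge regression with bounded features by exchangeability, with a bound of the right order when $n\lambda$ stays away from zero.

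For a function $\eta$ put $\mu=\dot b(\eta)$ and $v=\ddot b(\eta)>0$, with hats and subscripts carried over from $\eta$. Thus $E(y|x)=\mu_0(x)$ and $\mathrm{var}(y|x)=av_0(x)$. The error is measured by $V(\hat\eta-\eta_0)$, where $V(h)=\int_{\mathcal X}h^2v_0f\,dx$, and by

$$\mathrm{SKL}(\hat\eta,\eta_0)=\int_{\mathcal X}(\hat\mu-\mu_0)(\hat\eta-\eta_0)f\,dx. \tag{2}$$

Apart from a factor $1/a$, (2) is the symmetrized Kullback-Leibler distance between the fitted and true laws of $y$ given $x$, averaged over $x$.

Our aim is to prove the main result of Gu and Qiu (1994, Theorem 3) in one stage and with one probabilistic estimate. Two ingredients are borrowed, and both are derived in full below. The comparison of $\hat\eta$ with $\eta_0$ in the norm $(V+\lambda J)^{1/2}$ follows Eggermont and LaRiccia (2006, §5), and is a form of the basic inequality of van de Geer (2000). The weighted Cauchy-Schwarz inequality for a double Fourier series comes from display (8) of Gu and Qiu (1994). What we add is to treat the standardized residual as one more eigenfunction, weighted by the effective dimension. The double series then accounts for the noise as well as the design, and nothing else needs estimating. Appending the response to a design matrix is a familiar device in least squares computation (cf. Woodruff (2014)), but we have not seen it used in this problem.

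Cubic spline logistic regression will serve as an illustration. There $\mathcal X=[0,1]$, $b(\eta)=\log(1+e^\eta)$, $a=1$, $J(\eta)=\int_0^1\ddot\eta^2dx$, and $\mathcal H$ is the Sobolev space on which $J$ is finite.

## 2. Asymptotic Analysis

### 2.1. Smoothness assumptions

The bilinear forms belonging to $V$ and $J$ are written $V(\cdot,\cdot)$ and $J(\cdot,\cdot)$. As usual, the norm of $\mathcal H$ is understood to be equivalent to $(V+J)^{1/2}$.

**Assumption A.1.** For each $\epsilon>0$, the inequality $V(h)\le\epsilon J(h)$ holds on the common null space of finitely many linear functionals.

This is complete continuity of $V$ with respect to $J$. Its only role is to supply the eigensystem in which the remaining assumptions are phrased (Weinberger (1974, §3.3); Gu (2013, §9.1)). Namely, there are $\phi_\nu\in\mathcal H$ and $0\le\rho_\nu\uparrow\infty$, $\nu\ge1$, with $V(\phi_\nu,\phi_\kappa)=\delta_{\nu\kappa}$ and $J(\phi_\nu,\phi_\kappa)=\rho_\nu\delta_{\nu\kappa}$, such that every $h\in\mathcal H$ satisfies

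$$h=\sum_{\nu\ge1}h_\nu\phi_\nu,\qquad V(h)=\sum_{\nu\ge1}h_\nu^2,\qquad J(h)=\sum_{\nu\ge1}\rho_\nu h_\nu^2, \tag{3}$$

where $h_\nu=V(h,\phi_\nu)$. The first series converges in $\mathcal H$, and therefore pointwise.

**Assumption A.2.** For some $r>1$, $\beta>0$ and integer $m\ge0$, one has $\rho_\nu\ge\beta\nu^r$ whenever $\nu>m$.

In the logistic example, A.1 and A.2 hold with $r=4$ if $f$ is bounded away from zero and infinity (cf. Utreras (1981)).

### 2.2. Regularity conditions and main result

**Assumption A.3.** There are constants $0<c_1\le c_2<\infty$ such that $c_1v_0\le v\le c_2v_0$ on $\mathcal X$ for every $\eta$ on the segment joining $\eta_0$ to $\hat\eta$.

Taking $\eta=\eta_0$ shows that $c_1\le1$.

**Assumption A.4.** The integrals $\int_{\mathcal X}\phi_\nu^2\phi_\kappa^2v_0^2f\,dx$, $\nu,\kappa\ge1$, have a finite upper bound $c_3$.

A.1 and A.4 are the conditions of Gu and Qiu (1994), while A.2 and A.3 are slightly weaker than theirs. They also bound $\rho_\nu$ from above, and they impose A.3 on a convex set containing $\eta_1$ as well as $\eta_0$ and $\hat\eta$. The following therefore contains their Theorem 3.

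**Theorem 1.** *Suppose that* A.1–A.4 *hold. If $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, then $(V+\lambda J)(\hat\eta-\eta_0)$ and $\mathrm{SKL}(\hat\eta,\eta_0)$ are both $O_p(n^{-1}\lambda^{-1/r}+\lambda)$.*

### 2.3. Proof of Theorem 1

Put $w_\nu=(1+\lambda\rho_\nu)^{-1}$ and $\|h\|^2=(V+\lambda J)(h)=\sum_{\nu\ge1}h_\nu^2/w_\nu$. By A.2, the effective dimension $d$ satisfies

$$d=\sum_{\nu\ge1}w_\nu\le m+\int_0^\infty\frac{dt}{1+\lambda\beta t^r}=O(\lambda^{-1/r}). \tag{4}$$

Let $\psi_\nu=v_0^{1/2}\phi_\nu$ for $\nu\ge1$, and adjoin

$$\psi_0=(y-\mu_0)/v_0^{1/2},\qquad w_0=d.$$

From now on $\nu$ ranges over $1,2,\ldots$ and $\kappa$ over $0,1,2,\ldots$. Since $E(\psi_0|x)=0$ and $E(\psi_0^2|x)=a$, we have $E\psi_\nu\psi_\kappa=\delta_{\nu\kappa}$ and $E\psi_\nu^2\psi_0^2=a$. Define

$$\Delta_{\nu\kappa}=P_n(\psi_\nu\psi_\kappa)-\delta_{\nu\kappa},\qquad T=\Big(\sum_{\nu,\kappa}w_\nu w_\kappa\Delta_{\nu\kappa}^2\Big)^{1/2}.$$

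Each $\Delta_{\nu\kappa}$ is a centered sample mean, so A.4 gives

$$ET^2\le\frac1n\sum_{\nu,\kappa}w_\nu w_\kappa E\psi_\nu^2\psi_\kappa^2\le\frac{(a+c_3)d^2}{n}. \tag{5}$$

Now let $h=\hat\eta-\eta_0$. By the mean value theorem and A.3,

$$c_1v_0h^2\le(\hat\mu-\mu_0)h\le c_2v_0h^2\quad\text{on }\mathcal X. \tag{6}$$

On the segment from $\eta_0$ to $\hat\eta$, the functional (1) is smallest at $\hat\eta$. Its slope there, $P_n\{(\hat\mu-y)h\}+\lambda J(\hat\eta,h)$, is therefore at most zero. With (6), this yields

$$P_n\{c_1v_0h^2-(y-\mu_0)h\}+\lambda J(h)\le-\lambda J(\eta_0,h)\le\{\lambda J(\eta_0)\}^{1/2}\|h\|. \tag{7}$$

Extend the Fourier coefficients of $h$ by setting $h_0=-1/c_1$. The function averaged in (7) is then $c_1(\sum_\nu h_\nu\psi_\nu)(\sum_\kappa h_\kappa\psi_\kappa)$. Almost surely these series converge absolutely at the sample points, because $\sum_\nu h_\nu^2/w_\nu<\infty$ and $\sum_\nu w_\nu\psi_\nu^2$ has finite mean $d$. Multiplying out and applying the Cauchy-Schwarz inequality,

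$$\begin{aligned}
P_n\{c_1v_0h^2-(y-\mu_0)h\}&=c_1V(h)+c_1\sum_{\nu,\kappa}h_\nu h_\kappa\Delta_{\nu\kappa}\\
&\ge c_1V(h)-c_1T\|h\|\big(\|h\|^2+h_0^2/d\big)^{1/2}\\
&\ge c_1V(h)-T\|h\|\big(c_1\|h\|+d^{-1/2}\big).
\end{aligned} \tag{8}$$

Insert (8) in (7), use $c_1V(h)+\lambda J(h)\ge c_1\|h\|^2$, and cancel $\|h\|$. The result, which is trivial when $\|h\|=0$, is

$$c_1(1-T)\|h\|\le Td^{-1/2}+\{\lambda J(\eta_0)\}^{1/2}. \tag{9}$$

By (5) and Markov's inequality, $T^2=O_p(d^2/n)$. In view of (4), it follows that $T=o_p(1)$ and $T^2/d=O_p(n^{-1}\lambda^{-1/r})$. Hence (9) gives $\|h\|^2=O_p(n^{-1}\lambda^{-1/r}+\lambda)$. Finally, integrating (6) gives $0\le\mathrm{SKL}(\hat\eta,\eta_0)\le c_2\|h\|^2$. ∎

### 2.4. Primitive conditions

The proof of the main result is complete. Gu and Qiu (1994) point out that A.3, which concerns the estimate, and A.4, which concerns unknown eigenfunctions, are hard to check. We show here that the same proof works under a condition that involves neither.

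**Assumption B.** The values of $\eta_0$ lie in a compact interval $I$ interior to the natural parameter space. Moreover, for some $r>1$ and $c_4<\infty$,

$$\sup_{\mathcal X}g^2\le c_4\lambda^{-1/r}(V+\lambda J)(g),\qquad g\in\mathcal H,\quad 0<\lambda\le1. \tag{10}$$

**Theorem 2.** *Suppose that* A.1 *and* B *hold. If $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, then the conclusions of Theorem 1 hold.*

Inequalities like (10) are central in Eggermont and LaRiccia (2006), Shang and Cheng (2013) and Kalogridis (2026), and rates of this kind are well known for splines. The shrinking step below is a standard use of convexity (cf. van de Geer (2008)).

**Proof.** Fix $x$ and let $g=\sum_{\nu\le N}w_\nu\phi_\nu(x)\phi_\nu$. Then $g(x)=\|g\|^2=\sum_{\nu\le N}w_\nu\phi_\nu^2(x)$, so (10) bounds this sum by $c_4\lambda^{-1/r}$. Letting $N\to\infty$, we see that $k=\sum_\nu w_\nu\psi_\nu^2$ is bounded by $M=c_4\lambda^{-1/r}\max_I\ddot b$. Thus $d=Ek\le M$, and the first inequality in (5) gives

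$$nET^2\le ad^2+Ek^2\le(a+1)dM.$$

Once again $T=o_p(1)$ and $T^2/d=O_p(n^{-1}\lambda^{-1/r})$.

Choose $\epsilon>0$ so that the closed $\epsilon$-neighborhood of $I$ is interior to the natural parameter space. Let $c_1$ and $c_2$ be the smallest and largest ratios of two values of $\ddot b$ on that neighborhood. Put $h=s(\hat\eta-\eta_0)$, where $s$ is the largest number in $(0,1]$ for which $\sup|h|\le\epsilon$. Then (6) holds with $\eta_0+h$ in place of $\hat\eta$. By convexity, (1) is nonincreasing along the segment from $\eta_0$ to $\hat\eta$, so its slope at $\eta_0+h$ is at most zero.

Consequently (7)–(9) hold for this $h$, and $\|h\|^2=O_p(n^{-1}\lambda^{-1/r}+\lambda)$. By (10),

$$\sup_{\mathcal X}h^2=O_p(n^{-1}\lambda^{-2/r}+\lambda^{1-1/r})=o_p(1).$$

Since $s<1$ forces $\sup|h|=\epsilon$, the probability that $s<1$ tends to zero. When $s=1$ we have $h=\hat\eta-\eta_0$, and (6) bounds (2) as before. ∎

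In the logistic example, let $f$ be bounded away from zero and infinity. The function $\eta_0$ is continuous, hence bounded, so $V$ is equivalent to the square $L_2$ norm. Sobolev's inequality $\sup_{[0,1]}g^2\le C\int_0^1(g^2+\ddot g^2)$, rescaled to a subinterval of length $\lambda^{1/4}$ containing $x$, gives

$$g^2(x)\le C\lambda^{-1/4}\int_0^1(g^2+\lambda\ddot g^2).$$

Thus B holds with $r=4$. Both errors are $O_p(n^{-1}\lambda^{-1/4}+\lambda)$ when $\lambda\to0$ and $n\lambda^{1/2}\to\infty$, and neither A.3 nor A.4 has to be assumed.

## 3. Discussion and Concluding Remarks

The original proof uses two estimating equations and three stochastic bounds. These are the rate for $\eta_1$, whose derivation is referred to Gu and Qiu (1993), and two comparisons of sample averages with integrals. Section 2.3 uses one slope inequality and the variance bound (5). The column $\kappa=0$ of $\Delta$ carries the noise, the other columns carry the design, and the weight $w_0=d$ gives the two parts bounds of the same order. In (9), the $T$ on the left explains the condition $n\lambda^{2/r}\to\infty$, the $T$ on the right produces the variance term, and the remaining term is the bias.

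Removing $\eta_1$ also removes a delicate step. Display (10) of Gu and Qiu (1994) extracts a single mean value constant from a sum whose terms may have either sign. That step needs a repair, which the Cauchy-Schwarz inequality can provide. No such sum arises here, because (6) is a pointwise comparison of nonnegative quantities.

Two refinements can be read off the proof. First, (5) and (9) hold for every $n$ and $\lambda>0$. Under A.1–A.4, for $0<t\le n^{1/2}/(2d)$, they give

$$\|\hat\eta-\eta_0\|\le\frac{2}{c_1}\Big[t(d/n)^{1/2}+\{\lambda J(\eta_0)\}^{1/2}\Big]$$

outside an event of probability at most $(a+c_3)/t^2$.

Second, suppose in addition that $C_p=\sum_\nu\rho_\nu^pV(\eta_0,\phi_\nu)^2$ is finite for some $p\in[1,2]$. Since $u^2/(1+u)\le u^p$ for $u\ge0$, (3) and the Cauchy-Schwarz inequality give $|\lambda J(\eta_0,h)|\le(C_p\lambda^p)^{1/2}\|h\|$. Using this in (7) improves the rate in Theorem 1 to $O_p(n^{-1}\lambda^{-1/r}+\lambda^p)$. For the functional (1), the sharper rate of Gu (2013) therefore needs no linear approximation either.
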